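# FUSION IN SENSOR NETWORKS WITH RANDOM POLARITIES: CONVERGENCE UNDER WEAK ECHOES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensors that observe overlapping sets of targets can fuse their Gaussian soft decisions by belief propagation. The variances converge, possibly to wrong values, and the means may diverge. We show that one computable quantity rules out both failures for almost all sign patterns of the network. This quantity, the *echo*, sums the products of squared correlations around the short loops through a target. Suppose that the targets are scalar and a priori independent, that each is seen by a bounded number of sensors of total signal-to-noise ratio at most an arbitrary constant $\kappa$, and that the $N$ sensor–target links carry independent random signs. If loops of length up to $C\log\log N$ have echo at most $\exp(-C'(\log\log N)^2)$, then with high probability the means converge to the true means and every marginal variance is asymptotically exact. The spectral radius of the mean iteration is then at most $(\sqrt{1+\kappa}-1)/(\sqrt{1+\kappa}+1)+\varepsilon$. This rate is optimal, and both scales in the hypothesis are optimal up to constants.

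## 1. INTRODUCTION

A sensor network must combine partial views of a scene, preferably without a central processor. In the formulation of Liu and Moura [1], each sensor reports a *soft decision*, the posterior density of the targets it sees. Belief propagation then estimates the marginal density of each target given all the measurements. This paper identifies a large class of Gaussian networks on which the procedure converges and returns the right marginals.

In [1], the authors extend the two-sensor analysis of Rusmevichientong and Van Roy [2] to general networks. The message variances converge. The means converge if a matrix $T$, built from the limiting variances, satisfies $\rho(T)<1$, and they are then exact [3]. This leaves open which networks have $\rho(T)<1$, and when the variances are correct.

The authors of [4] show that the spectral condition is also necessary, and that it holds on graphs with a single loop. The standard tests for general graphs, diagonal dominance [3] and walk-summability [5], take absolute values and so cannot detect cancellation among many correlations. Damping can fail for general Gaussian models [6], although an outer iteration can force convergence [7]. The accuracy of the variances is bounded in [8] in terms of the depth of a loop-free neighborhood.

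Cancellation is captured by the state evolution of approximate message passing and expectation propagation [9, 10, 11]. The closest work of this kind is [10], which conjugates one deterministic matrix by random signs. It requires nearly flat entries and nearly orthogonal rows of equal length, and it follows a fixed number of iterations as the dimension grows. Such a limit does not exclude an unstable eigenvalue. For sparse graphs, the closest work is [12]. It bounds the non-backtracking spectral radius of a randomly signed regular graph whose balls of radius $\gg(\log\log N)^2$ contain at most one cycle.

However, a sensor network need be neither homogeneous nor tree-like. Two sensors that share $m$ targets already create about $m^2/2$ cycles of length four. We allow such networks, with only one random sign per link. We assume that each target has bounded degree and bounded signal-to-noise ratio, and that short loops carry little squared correlation. This covers networks of large girth, dense networks of strong sensors with small individual correlations, and mixtures of the two.

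Section 2 recalls the convergence of the variances and defines the echo. Section 3 presents Theorem 2, on the convergence of the means. Section 4 presents Theorem 3, on the correctness of the variances. Section 5 gives examples and Theorem 4, which shows that the hypothesis is sharp.

## 2. CONVERGENCE OF MESSAGE VARIANCES

The targets $x_1,\dots,x_m$ have independent standard normal priors, and the measurements of different sensors are independent given the targets. Sensor $a$ sees the set of targets $\partial a$, and target $i$ is seen by the set of sensors $\partial i$. A *link* is a pair $(a,i)$ with $i\in\partial a$. There are $N\ge16$ links.

The soft decision of sensor $a$ is $\mathcal N(\mu_a,\Sigma_a)$, and we assume $J_a:=\Sigma_a^{-1}-I\succeq0$. For example, $y_a=H_ax_{\partial a}+\text{(unit white noise)}$ gives $J_a=H_a^TH_a$. Padding with zeros, the joint posterior has precision matrix $J=I+\sum_aJ_a$. Throughout, $\|\cdot\|$ is the operator norm and

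$$1\le|\partial i|\le d,\qquad \sum_{a\in\partial i}\|J_a\|\le\kappa\qquad\text{for all } i.\tag{1}$$

A sensor may see any number of targets.

With the prior divided out, the message from $a$ to $i$ is $\exp(-P_{ai}x_i^2/2+h_{ai}x_i)$. Put

$$c_{ai}=1+\sum_{b\in\partial i\setminus a}P_{bi},\qquad \hat h_{ai}=\sum_{b\in\partial i\setminus a}h_{bi},\qquad G_a=(J_a+\operatorname{diag}c_a)^{-1}.$$

One synchronous iteration is

$$P^+_{ai}=\frac1{G_a(i,i)}-c_{ai},\qquad h^+_{ai}=\frac{[G_a(\Sigma_a^{-1}\mu_a+\hat h_a)]_i}{G_a(i,i)}-\hat h_{ai}.\tag{2}$$

The following result is known [1, 2, 4]. We include a proof because we need its contraction estimate later.

**Theorem 1** *From any nonnegative initial values, the $P_{ai}$ converge to a unique nonnegative fixed point, and there $P_{ai}\le\|J_a\|$.*

*Proof.* By the Schur complement formula,

$$P^+_{ai}=\min\Big\{x^TJ_ax+\sum_{j\ne i}c_{aj}x_j^2:\ x_i=1\Big\}\in[0,\|J_a\|].$$

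Suppose $c\le\lambda\tilde c$ and $\tilde c\le\lambda c$ entrywise. Then $P^+\le\lambda\tilde P^+$. Since $\tilde c^+\le1+\kappa$, this gives $c^+\le\big(1+\frac{\kappa}{1+\kappa}(\lambda-1)\big)\tilde c^+$, and symmetrically. So each iteration multiplies $\lambda-1$ by at most $\kappa/(1+\kappa)$. Apply this to consecutive iterates, and then to two fixed points. ∎

From now on $P$, $c$ and $G_a$ denote their limits. The estimated variance of $x_i$ is

$$v_i=\Big(1+\sum_{a\in\partial i}P_{ai}\Big)^{-1}=\frac1{c_{ai}+P_{ai}}=G_a(i,i)\in\Big[\frac1{1+\kappa},1\Big].$$

Let $R_a(i,j)=G_a(i,j)/\sqrt{v_iv_j}$ be the correlation that sensor $a$ assigns to targets $i$ and $j$.

**The Echo** A *walk* of length $k\ge1$ is a sequence $i_0,a_1,i_1,\dots,a_k,i_k$ in which $i_{t-1}$ and $i_t$ are distinct targets of $a_t$, and $a_t\ne a_{t+1}$. Its *weight* is $\prod_tR_{a_t}(i_{t-1},i_t)^2$. It is a *loop at $i$* if $i_0=i_k=i$. Define

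$$\eta(L)=\max_i\ \big(\text{total weight of the loops at } i \text{ of length at most } L\big).$$

**Random Polarities** Give the links independent uniform signs $\sigma_{ai}=\pm1$, and replace $\Sigma_a$ by $D_a\Sigma_aD_a$, where $D_a=\operatorname{diag}(\sigma_{ai})_{i\in\partial a}$. In the example above, sensor $a$ now measures $H_aD_ax_{\partial a}$. The signs are part of the known model, and the $\mu_a$ may depend on them arbitrarily.

We keep the symbols $J_a,G_a,R_a$ for the unsigned matrices, so that $J=I+\sum_aD_aJ_aD_a$. By (2), the signs do not affect $P$, $c$, $v$ or $\eta$. Conditioning therefore extends our results to any random network whose law is invariant under these sign changes.

## 3. CONVERGENCE OF MESSAGE MEANS

We use three $N\times N$ matrices indexed by links:

$$W=\bigoplus_a(R_a-I),\qquad B=\bigoplus_i(\mathbf 1\mathbf 1^T-I),\qquad D=\operatorname{diag}(\sigma_{ai}).$$

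The blocks of $W$ correspond to sensors, and those of $B$ to targets. At the variance fixed point, (2) becomes $z^+=Tz+\text{const}$ in the variables $z_{ai}=\sqrt{v_i}\,h_{ai}$, where

$$T=DWDB.\tag{3}$$

This is the mean iteration of [1] in other coordinates. The spectrum of $J$ lies in $[1,1+\kappa]$, and the rate of the Chebyshev iteration for that interval is

$$q=q(\kappa)=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}.$$

**Theorem 2** *For every $d$, $\kappa>0$ and $0<\varepsilon<1-q$ there is a constant $C_0$ with the following property. Suppose that a network satisfies (1) and that, for some integer $L$,*

$$L\ge C_0\log\log N,\qquad \eta(L)\le(L\log N)^{-5L}.\tag{4}$$

*Then, with probability at least $1-N^{-3}$ over the polarities,*

*i. $\|T^t\|\le(\log N)^{C_0}(q+\varepsilon)^t$ for all $t\ge0$, and so $\rho(T)\le q+\varepsilon<1$;*

*ii. for all $\mu_a$ and all initial messages with $P\ge0$, belief propagation converges, and its marginal means converge to the true ones.*

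Condition (4) is checked by running the variance iteration and then taking powers of a nonnegative matrix. For $L=\lceil C_0\log\log N\rceil$, it holds whenever $\eta(L)\le\exp(-C'(\log\log N)^2)$ with a suitable constant $C'$.

The proof has three parts. An energy inequality shows that a disturbance decays at a rate close to $q$, apart from cross terms. For a disturbance that starts at one target, these terms are sums over loops, and we bound them by the echo. Finally, a doubling argument passes from such disturbances to arbitrary ones.

Below, $C$ denotes constants that depend only on $d,\kappa,\varepsilon$, and $C_0$ is chosen last. Put $K=\max(d,1+\kappa)$, $r=q+\varepsilon/3$ and $X=DBD$, so that $DTD=WX$. Since $0\preceq G_a\preceq I$, we have $\|W\|\le K$. Let $\Pi_i$ project onto the links of target $i$. Call a deterministic matrix *admissible* if it is block diagonal over targets, has zero diagonal, and has entries in $[-1,1]$.

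**Energy Balance** The first lemma holds for every sign pattern.

**Lemma 1** *There are a deterministic diagonal matrix $\Lambda$ with $I/(1+\kappa)\preceq\Lambda\preceq CI$ and admissible matrices $B',B''$ such that, whenever $y^+=WXy$,*

$$(y^+)^T\Lambda y^+\le r^2\,y^T\Lambda y+C\,y^TDB'Dy+C\,y^TDB''Dy^+.\tag{5}$$

*Proof.* Define $\kappa'>\kappa$ by $q(\kappa')=r$, and put $s_a=\|J_a\|+(\kappa'-\kappa)/d$. Then $s_a\ge1/C$ and $\sum_{a\in\partial i}s_a\le\kappa'$.

Fix a sensor $a$ and drop its index from $s,P,c$. For $u\in\mathbb R^{\partial a}$, let $z=(R_a-I)u$ and $x_i=\sqrt{v_i}(u_i+z_i)$. Then $(G_a^{-1}x)_i=u_i/\sqrt{v_i}$. Since $1/v_i=c_i+P_i$,

$$(J_ax)_i=\sqrt{v_i}\,(P_iu_i-c_iz_i),\qquad (sx-J_ax)_i=\sqrt{v_i}\,\big((s-P_i)u_i+(s+c_i)z_i\big).\tag{6}$$

These two vectors have nonnegative inner product, because $0\preceq J_a\preceq sI$. Divide this inequality by $s$ and sum over sensors. For every $u\in\mathbb R^N$ we get

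$$u^TW\Lambda Wu\le u^T\Gamma u+u^T\Theta Wu,$$

where $\Lambda,\Gamma,\Theta$ are diagonal with entries

$$\Lambda_{ai}=v_ic_{ai}\Big(1+\frac{c_{ai}}{s_a}\Big),\quad \Gamma_{ai}=v_iP_{ai}\Big(1-\frac{P_{ai}}{s_a}\Big),\quad \Theta_{ai}=v_i\Big(P_{ai}-c_{ai}+\frac{2P_{ai}c_{ai}}{s_a}\Big).$$

Take $u=Xy$. Let $CB'$ be the off-diagonal part of $B\Gamma B$, and let $CB''=B\Theta$. It remains to bound the diagonal of $B\Gamma B$, that is, to prove

$$\sum_{b\in\partial i\setminus a}\Gamma_{bi}\le r^2\Lambda_{ai}.\tag{7}$$

Write $c=c_{ai}$, $s=s_a$, $w=c-1$ and $t=\kappa'-s$. If $w=0$, the left side vanishes. Otherwise $0<w<t$, and Cauchy–Schwarz gives $\sum_{b\neq a}P_{bi}^2/s_b\ge w^2/t$. Thus

$$\sum_{b\ne a}\Gamma_{bi}\le v_i\Big(\frac1w+\frac1{t-w}\Big)^{-1},\qquad \Lambda_{ai}=v_i\Big(\frac1c-\frac1{c+s}\Big)^{-1}.$$

Two more applications of Cauchy–Schwarz give

$$\frac{r^2}w+(1-r)^2\ge\frac1c,\qquad \frac{r^2}{t-w}+\frac1{c+s}\ge\frac{(1+r)^2}{1+\kappa'}=(1-r)^2.$$

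Adding them proves (7). ∎

**Splitting a Word** A *word* of length $k$ is a product

$$Y=WX_1W\cdots X_{k-1}W,\qquad X_t=DB_tD,\quad B_t\text{ admissible}.$$

Each factor has norm at most $K$. Put $p=3\log N$, and write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$ for a random scalar or matrix $Z$. For at most $N$ random variables $Z_i$,

$$\big\|\max_i|Z_i|\big\|_p\le N^{1/p}\max_i\|Z_i\|_p\le2\max_i\|Z_i\|_p.\tag{8}$$

Let $\beta_k$ be the supremum of $\|\Pi_iY\Pi_i\|_p$ over targets $i$ and words $Y$ of length $k$.

The same signs occur in every factor of a word. The next lemma makes one factor independent of the others, at a cost polynomial in $k$. It is a variant of the one-block decoupling of O'Donnell and Zhao [13]. The use of Markov's polynomial inequality in a sampling probability goes back to Bourgain and Tzafriri; see [14].

**Lemma 2** *Write a word of length $k$ as $Y=Y_1X_sY_2$, where $Y_1,Y_2$ are words. Let $X_s'$ be $X_s$ evaluated at an independent copy $\sigma'$ of the signs. If $\phi$ is the operator norm or the absolute value of a fixed entry, then*

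$$\|\phi(Y)\|_p\le2k^2\Big(\|\phi(Y_1X_s'Y_2)\|_p+\max_{j<k}K^{2(k-j)}\beta_j\Big).$$

*Proof.* Let $\sigma_i$ be the vector of signs at target $i$. The block $X_{s,i}=\Pi_iX_s$ depends only on $\sigma_i$ and has mean zero. A superscript $(i)$ means that $\sigma_i$ is replaced by $\sigma_i'$. Define

$$\tilde Y=\sum_iY_1^{(i)}X_{s,i}Y_2^{(i)},\qquad Y^\circ=\mathbb E[\tilde Y\mid\sigma].$$

We first bound $Y^\circ$. Put each target in a set $S$ independently with probability $\theta$, and exchange $\sigma_i$ with $\sigma_i'$ for $i\in S$. The resulting pair $(\tau,\tau')$ has the law of $(\sigma,\sigma')$. By Jensen's inequality,

$$F(\theta)=\mathbb E[Y_1(\tau)X_s(\tau')Y_2(\tau)\mid\sigma]$$

satisfies $\|\phi(F(\theta))\|_p\le\|\phi(Y_1X_s'Y_2)\|_p$ for $0\le\theta\le1$.

Expand every $X_t$ into its blocks. Each term involves at most $k-1$ targets, so $F$ is a polynomial in $\theta$ of degree less than $k$. When $i\notin S$, the block $X_{s,i}(\tau'_i)$ is independent of $\sigma$ and $\tau$, and it averages to zero. Hence

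$$F(\theta)=\theta\sum_i\mathbb E[Y_1(\tau)X_{s,i}(\sigma_i)Y_2(\tau)\mid\sigma,\ i\in S],\qquad F'(0)=Y^\circ.$$

Markov's polynomial inequality states that $|f'(0)|\le2k^2\max_{[0,1]}|f|$ for real polynomials of degree at most $k$. By the Hahn–Banach theorem, it also holds for polynomials with values in a seminormed space. So $\|\phi(Y^\circ)\|_p\le2k^2\|\phi(Y_1X_s'Y_2)\|_p$.

We next bound $Y-Y^\circ$. For $t<s$, write $Y_1=A_tX_tZ_t$, and let $A_s=Y_1$. Telescoping gives

$$Y_1^{(i)}\Pi_i=\sum_{t=1}^sA_t\Delta_{t,i},\qquad \Delta_{s,i}=\Pi_i,\qquad \Delta_{t,i}=(X_t^{(i)}-X_t)\,\Pi_iZ_t^{(i)}\Pi_i\quad(t<s).$$

The matrix $A_t$ does not depend on $i$, and $\Delta_{t,i}$ is supported on block $i$. Symmetrically, $\Pi_iY_2^{(i)}=\sum_u\Delta'_{u,i}A'_u$. Therefore $\tilde Y$ is a sum of $s(k-s)\le k^2/4$ terms

$$A_t\Big(\sum_i\Delta_{t,i}X_{s,i}\Delta'_{u,i}\Big)A'_u.$$

One of these terms is $Y$. In each of the others, the middle matrix is block diagonal, and its $i$th block contains a factor $\Pi_iZ^{(i)}\Pi_i$ for a word $Z$ of some length $j<k$. That term has norm at most $4K^{2(k-j)}\max_i\|\Pi_iZ^{(i)}\Pi_i\|$. Since $Z^{(i)}$ has the law of $Z$, (8) and Jensen's inequality give

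$$\|Y-Y^\circ\|_p\le\|Y-\tilde Y\|_p\le2k^2\max_{j<k}K^{2(k-j)}\beta_j.\qquad∎$$

**From the Echo to Diagonal Blocks**

**Lemma 3** *For $k\le L$ we have $\beta_k\le2dM^k\sqrt{\eta(L)}$, where $M=CL^2\sqrt p$.*

*Proof.* Write $\eta=\eta(L)$, and let $\circ$ denote the entrywise product. Put $\Omega=(W\circ W)B$ and $\omega_k=\Omega^{k-1}(W\circ W)$. The row sums of $\Omega$ are at most $K^3$. The entry $\omega_k(e,f)$ is the total weight of the walks of length $k$ with first link $e$ and last link $f$. We prove by induction that every word of length $k\le L$ satisfies

$$\|Y_{ef}\|_p\le M^k\big(\omega_k(e,f)+\eta\big)^{1/2}.\tag{9}$$

Summing the squares over the links $e,f$ of one target then gives $\beta_k^2\le M^{2k}(1+d^2)\eta$, as required.

The case $k=1$ is immediate. For $k\ge2$, write $Y=WX_1Y_2$ and $e=(a,i)$. Then

$$(WX_1'Y_2)_{ef}=\sum_{j\in\partial a\setminus i}\ \sum_{b\in\partial j\setminus a}\sigma'_{aj}\sigma'_{bj}\,R_a(i,j)\,(B_1)_{aj,bj}\,(Y_2)_{bj,f}.$$

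The products $\sigma'_{aj}\sigma'_{bj}$ in this sum are independent uniform signs, and they are independent of $Y_2$. Khintchine's inequality, followed by the triangle inequality in $L^{p/2}$, bounds the $L^p$ norm of the sum by

$$\sqrt p\,\Big(\sum_g\Omega_{eg}\|(Y_2)_{gf}\|_p^2\Big)^{1/2}\le\sqrt p\,M^{k-1}\big(\omega_k(e,f)+K^3\eta\big)^{1/2}.$$

If $M\ge K^2$, the induction hypothesis also gives $\max_{j<k}K^{2(k-j)}\beta_j\le2dK^2M^{k-1}\sqrt\eta$. Lemma 2 now yields (9), provided the constant in $M$ is large enough. ∎

Put $\beta=\max_{k\le L}\beta_k$. Lemma 3 and (4) imply

$$p\beta\le(C/L)^{L/2}.\tag{10}$$

Since $L\ge C_0$, a large $C_0$ makes this smaller than $A^{-L}$ for any prescribed constant $A$.

**Proof of Theorem 2** Let $Q_k=(WX)^{k-1}W$, a symmetric word of length $k$. Apply Lemma 1 with $y$ a column of $Q_k$, so that $y^+$ is the same column of $Q_{k+1}$. The two cross terms in (5) are $C$ times diagonal entries of words of lengths $2k$ and $2k+1$. Their $L^p$ norms are at most $C\beta$ when these lengths are at most $L$. Iterating (5) and using (8), we obtain, for $2k\le L$,

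$$g_k:=\max_i\|Q_k\Pi_i\|\le Cr^k+\zeta_k,\qquad \zeta_k\ge0,\quad\|\zeta_k\|_p\le C\sqrt\beta.\tag{11}$$

We now use the matrix Hoeffding inequality [15, Theorem 1.3]. Let $Z_i$ be independent, centered, symmetric $N\times N$ matrices with $Z_i^2\preceq V_i$ for deterministic $V_i$, and let $\gamma^2=\|\sum_iV_i\|$. Then

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2N\exp(-t^2/8\gamma^2),$$

and consequently $\|\sum_iZ_i\|_p\le C\sqrt p\,\gamma$.

Condition on $\sigma$, and take $Z_i=Q_k\Pi_iX'Q_k$, where $X'$ is an independent copy of $X$. Then $Z_i^2\preceq K^2g_k^2\,Q_k\Pi_iQ_k$, so we may take $\gamma=Kg_k\|Q_k\|$. Apply Lemma 2 to $Q_{2k}=Q_kXQ_k$, and use (11) and $\|Q_k\|\le K^{2k}$. For $2k\le L$ this gives

$$\|Q_{2k}\|_p\le Ck^2\sqrt p\;r^k\,\|Q_k\|_p+C^L\sqrt{p\beta}.$$

By (10), the last term is at most $r^L$ if $C_0$ is large. Hence $f_k=\max(1,r^{-k}\|Q_k\|_p)$ satisfies

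$$f_{2k}\le Ck^2\sqrt p\,f_k\qquad(2k\le L).\tag{12}$$

Start at $k_0=\lceil\log p\rceil$, where $f_{k_0}\le(K^2/r)^{k_0}$, and apply (12) $j\ge1$ times. For $\ell=2^jk_0\le L$,

$$\log(3Kf_\ell)\le Ck_0+j\,(C+2\log\ell+k_0/2)\le Cj^2k_0=Cj^22^{-j}\ell.$$

Put $r_1=q+2\varepsilon/3$, and fix $j$ so that $Cj^22^{-j}\le\log(r_1/r)$. Then $\ell\le C\log\log N$, so indeed $\ell\le L$ when $C_0$ is large.

With probability at least $1-3^{-p}\ge1-N^{-3}$, we have $\|Q_\ell\|\le3\|Q_\ell\|_p$. On this event $\|(WX)^\ell\|\le3Kf_\ell r^\ell\le r_1^\ell$. By submultiplicativity,

$$\|T^t\|=\|(WX)^t\|\le C^\ell r_1^t\qquad\text{for all }t\ge0.\tag{13}$$

This proves part i.

For part ii, Theorem 1 shows that the full iteration has the form $z^{(t+1)}=T_tz^{(t)}+w_t$, where $T_t\to T$ and $w_t$ converges. In a suitable norm $T$ is a strict contraction, so $z^{(t)}$ converges. At a fixed point of Gaussian belief propagation the marginal means are exact [3, 4]. ∎

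## 4. CORRECTNESS OF MARGINAL VARIANCES

A Gaussian marginal requires its variance as well as its mean. The same hypothesis supplies it, at all targets simultaneously.

**Theorem 3** *Under the hypotheses of Theorem 2, with $C_0$ large enough, the following holds with probability at least $1-1/N$, together with the conclusions of that theorem:*

$$\big|(J^{-1})_{ii}-v_i\big|\le(q+\varepsilon)^L\,v_i\qquad\text{for every target } i.$$

*Proof.* Work on the event (13). Define $E:\mathbb R^m\to\mathbb R^N$ by $(Eg)_{ai}=g_i$, so that $B=EE^T-I$. Given $g$, put

$$z=(I-T)^{-1}DWDEg,\qquad u=Bz+Eg,\qquad x_i=\sqrt{v_i}\,(g+E^Tz)_i.$$

Then $z=DWDu$, and $x_i=\sqrt{v_i}(u_{ai}+z_{ai})$ on every link. The first identity in (6), applied to the signed sensor, gives

$$(D_aJ_aD_ax)_i=P_{ai}x_i-z_{ai}/\sqrt{v_i}.$$

Summing over $a$ and adding $x_i$ yields $(Jx)_i=g_i/\sqrt{v_i}$. Since $(I-T)^{-1}DWD=\sum_{k\ge1}DQ_kD$, taking $g$ to be the $i$th unit vector shows that

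$$\Big|\frac{(J^{-1})_{ii}}{v_i}-1\Big|=\Big|\sum_{k\ge1}(E^TDQ_kDE)_{ii}\Big|\le d\sum_{k\ge1}\|\Pi_iQ_k\Pi_i\|.$$

The part of the last sum with $k\le L$ has $L^p$ norm at most $L\beta$. It is therefore at most $3L\beta$ for all $i$, except with probability $N^{-2}$. By (13), the part with $k>L$ is at most $C^\ell r_1^L$. We have (10), $\ell\le CL/C_0$ and $r_1<q+\varepsilon$. So for large $C_0$ each part is at most $(q+\varepsilon)^L/(2d)$. ∎

## 5. SCOPE AND SHARPNESS OF THE CONDITION

**General Topology** In the two corollaries we assume (1) and $L\ge C_0\log\log N$, with $C_0$ large enough.

**Corollary 1** *Condition (4) holds if every loop of length at most $L$ has a step with $|R_a(i,j)|\le\delta:=(L\log N)^{-3L}$. In particular, it holds if the factor graph has girth greater than $2L$.*

*Proof.* The walks of length $t$ from a given target have total weight at most $K^{3t}$. Cutting a loop at a weak step leaves two walks from its base target, and at most $d$ sensors join their endpoints. Hence $\eta(L)\le L^2dK^{3L}\delta^2\le(L\log N)^{-5L}$. ∎

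The next condition does not refer to the fixed point. Call a sensor *isotropic* if $J_a=O_aS_aO_a^T$, where $S_a\succeq0$ is any fixed diagonal matrix and the $O_a$ are independent Haar orthogonal matrices.

**Corollary 2** *Suppose that some sensors are isotropic, each with at least $m_0=(L\log N)^{7L}$ targets, and that every loop of length at most $L$ passes through one of them. The other sensors are arbitrary, with random polarities. Then the conclusions of Theorems 2 and 3 hold with probability at least $1-2/N$.*

*Proof.* Let $\Phi$ be the random map $c\mapsto c^+$ on $[1,1+\kappa]^N$. By Brouwer's theorem, $\mathbb E\Phi$ has a fixed point $\bar c$. At $\bar c$, the entries of $G_a$ and the numbers $P_{ai}^+$ are $C$-Lipschitz functions of $O_a$ in Frobenius norm. For an isotropic sensor, the off-diagonal entries of $G_a$ have mean zero by sign symmetry.

We may take $O_a$ in the special orthogonal group without changing the law of $J_a$. A $C$-Lipschitz function on that group deviates from its mean by more than $t$ with probability at most $2\exp(-m_0t^2/C)$ [16, Theorem 5.17]. So, with probability at least $1-1/N$, all the above quantities are within $\delta_0=C\sqrt{(\log N)/m_0}$ of their means.

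On this event $\|\Phi(\bar c)-\bar c\|_\infty\le d\delta_0$. The contraction in Theorem 1 places the true fixed point within $C\delta_0$ of $\bar c$. By the resolvent identity, this changes each $G_a$ by at most $C\delta_0$ in norm. All off-diagonal correlations of the isotropic sensors are therefore at most $C\delta_0\le\delta$. Random polarities do not change the law of these sensors, so we may condition on the $O_a$ and apply Corollary 1. ∎

For example, let two sensors see the same $m$ targets, with $m$ large. Every loop passes through both. One isotropic sensor then suffices, however strongly the other correlates its targets.

**The Rate** Let $W_1,W_2$ be symmetric $m\times m$ matrices with zero diagonal and norm at most $q$. Put

$$J_a=\frac{(1+q)(I+W_a)^{-1}-I}{1-q},\qquad a=1,2.$$

Then $0\preceq J_a\preceq(\kappa/2)I$. The fixed point is $P_{ai}=q/(1-q)$, and $R_a=I+W_a$.

Let $U$ be a normalized Paley conference matrix: symmetric and orthogonal, with zero diagonal and off-diagonal entries of equal magnitude. If $W_1=W_2=qU$, Corollary 1 applies for large $m$, and $T/q$ is orthogonal for every sign pattern. So $\rho(T)=q$, and the rate in Theorem 2 cannot be lowered. Taking absolute values here would give $\rho(|T|)=q\sqrt{m-1}$.

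Now take $W_1=qI\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $W_2=qU\otimes\frac12\mathbf 1\mathbf 1^T$. Corollary 1 again applies. The signed product of $W_1$ and $W_2$ is similar to $q^2(D'U)\otimes\frac12\mathbf 1\mathbf 1^T$ for a diagonal sign matrix $D'$, so $\rho(T)=q$. Treating different walks as uncorrelated would predict the smaller rate $\rho(T\circ T)^{1/2}=2^{-1/4}q$. That prediction can therefore fail under (4), which is why the proof relies on the positivity of the soft decisions through Lemma 1.

**The Threshold** Neither the length scale $\log\log N$ nor the exponent $(\log\log N)^2$ can be reduced by more than a constant factor.

**Theorem 4** *There are a constant $\alpha>0$ and networks with $d=3$, $\kappa=27$ and $N\to\infty$ such that*

*i. $\eta(L)=0$ for $L\le\alpha\log\log N$;*

*ii. $\eta(L)\le\exp(-\alpha(\log\log N)^2)$ for every $L$;*

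*iii. under random polarities, $\rho(T)\ge4/3$ with probability tending to one.*

*Proof.* By [17], for each $g$ there is a cubic graph of girth at least $2g$ and size at most exponential in $g$. Use its bipartite double cover as a factor graph, and let $\nu$ be its number of links. Its loops have length at least $g$, and $g\ge\alpha_1\log\nu$ for an absolute constant $\alpha_1>0$.

Replace each target by $\nu$ copies, all seen by the same three sensors. With $A=\mathbf 1_\nu\mathbf 1_\nu^T/\nu$, give every sensor the matrix

$$J_a=3\,\mathbf 1_3\mathbf 1_3^T\otimes A+I_3\otimes(I-A),$$

which is positive semidefinite and has norm 9. Direct calculation gives

$$(J_a+3I)^{-1}=\tfrac14\Big(I-\tfrac13(\mathbf 1_3\mathbf 1_3^T-I_3)\otimes A\Big).$$

So the fixed point is $P=1$, $c=3$, $v=1/4$. Within a sensor, copies of the same target are uncorrelated, and all other pairs have correlation $-1/(3\nu)$.

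Every loop of positive weight thus projects to a loop of the original graph. At a given target there are at most $6\cdot4^{k-1}$ original loops of length $k$. Each has $\nu^{k-1}$ lifts at a given copy, and each lift has weight $(3\nu)^{-2k}$. Hence $\eta(L)=0$ for $L<g$, and $\eta(L)\le\nu^{-g}$ for all $L$.

If all $\nu^2$ signs are positive, then $T\mathbf 1=-\frac43\mathbf 1$. Take $\nu2^{\nu^2}$ disjoint copies of the network. With probability at least $1-\exp(-\nu)$, one of them has only positive signs, which proves part iii. Finally, $N=\nu^32^{\nu^2}$, so $\log\log N\le3\log\nu$ for large $\nu$. Parts i and ii follow. ∎

The construction also shows that some sign patterns must be excluded. Start from the complete graph on three sensors and three targets, and make $\nu$ copies of each target as above. For large $\nu$ this network satisfies (4), yet its all-positive pattern has $\rho(T)\ge4/3$.

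## 6. CONCLUSION

We studied Gaussian fusion of scalar targets with bounded degree and bounded signal-to-noise ratio. If the echo is weak, then for all but a fraction $1/N$ of the polarities, unmodified belief propagation converges to the exact means and to asymptotically exact variances. Without any tuning, its mean iteration is at least as fast as the Chebyshev rate, up to $\varepsilon$.

The condition is optimal as a uniform guarantee, up to the constants in its two scales. It is not necessary for an individual network, since a single strong loop violates it and still converges. Allowing a few such loops, and treating Gaussian mixtures, remain open.
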